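\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Regularity of local magnetization distributions for\\
random field Ising systems beyond one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distribution $W$ of the local magnetization in the plus state of
Ising ferromagnets with independent, identically distributed, bounded and
non-constant random fields, which may take just two values. For the chain $W$
can be a fractal measure. We present a method for excluding this which applies
at any positive temperature and does not require correlations to decay rapidly.
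On $\Z^d$ with $d\geq 8$ we prove that $W$ always has a density, also in the
ordered phase and at the critical point. For $d=2$ and $d\geq 4$ we prove the
same whenever the averaged susceptibility is finite, as it is at every
temperature for almost every uniform field. For $d=3$ with finite
susceptibility, and for $5\leq d\leq 7$ without this assumption, we obtain the
weaker result that $W$ has Hausdorff dimension one. We also find a density for
all $d\geq2$ in strong fields or above the pure critical temperature, and at all
temperatures for Bethe lattices and infinite `small world' lattices in random
fields.
\end{abstract}

\section{Introduction}

In a magnet with frozen disorder the thermal average of a spin varies from site
to site. The natural order parameter is therefore a probability distribution,
\begin{equation}
W(\dd t)={\rm Prob}\big[\bra\sigma_0\ket\in\dd t\big],
\end{equation}
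whose first two moments are the magnetization and the spin-glass order
parameter. For the Ising chain in a discrete random field this object is
remarkably irregular. The integrated distribution of effective fields can be a
devil's staircase \cite{BA,GR,Andelman}, and $W$ inherits a multifractal
structure \cite{NB}. Nikoletopoulos and Coolen \cite{NC} obtained $W$ from the
leading eigenvectors of a replicated transfer matrix, computed it for the chain
and for a `small world' magnet, and proposed two-dimensional systems as a next
step.

One would like to know whether fractal order parameters belong to discrete
disorder as such, or only to one dimension. If the field at the origin has a
density then so has $W$, trivially, but for two-valued fields there is no
continuous variable to integrate over. On the Bethe lattice one still has a
recursion. There Bruinsma \cite{Bruinsma} found a differentiable density for
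weak fields near the pure critical point, while numerical work shows very
irregular shapes elsewhere \cite{NPB}. On $\Z^d$ there is no such recursion, and
we know of no published proof that $W$ has a density for discrete fields.

In this paper we develop a method which does without recursions. We consider,
for each $k$, the sites whose fields affect $\bra\sigma_0\ket$ by an amount of
order $2^{-k}$. These surround the origin at a distance at least proportional to
$k$, so beyond one dimension they are numerous. If their effects were additive
they would wash out all structure of $W$ at scale $2^{-k}$. The difficulty is
that they might instead act together, through one large droplet of thermal
probability $2^{-k}$. At low temperature or near a critical point no expansion
is available to rule this out. Our main observation is that such a droplet would
be flipped by a very small extra field, and that the disorder-averaged response
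to extra fields can be bounded at any temperature.

Several ingredients are borrowed. Absolute continuity has been proved one scale
at a time in other settings, e.g.\ in \cite{FP,Kittle}, and the smoothing effect
of many distant discrete variables in linear sums was used in
\cite{Chulaevsky}. Our resampling step is an exchangeable pair in the sense of
Stein \cite{Stein}, and our square summability criterion is of the type found by
Carleson \cite{Carleson}. The bound on the averaged response is a version for
discrete fields of an idea in \cite{SS,AW,Chatterjee}.

We first define the models and state our results. We then develop the method on
a general graph, and apply it to hypercubic lattices and to two families of
trees.

\section{Definitions}
\label{sec:def}

We consider spins $\sigma_x=\pm1$ on an infinite connected graph with finite
degrees and an origin $0$, with Hamiltonian
\begin{equation}
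H(\sigma)=-\sum_{\bra xy\ket}J_{xy}\sigma_x\sigma_y-\sum_x\theta_x\sigma_x .
\end{equation}
The following assumptions hold throughout. The bonds are non-random, with
$0<J_-\leq J_{xy}\leq J_+$, and on $\Z^d$ they depend only on the direction of
the bond. The temperature $T=\beta^{-1}$ is positive and finite. The fields
$\theta_x$ are independent, identically distributed, bounded, and not almost
surely constant.

We put $h_x=\beta\theta_x$. Its law $\nu$ lives on an interval $[-h_*,h_*]$ and
has variance $v>0$. Disorder averages are written as $\E$. Thermal averages
$\bra\cdots\ket$ refer to the plus state, i.e.\ the infinite volume limit with
plus boundary conditions. We use freely the FKG inequality and the resulting
monotonicity in fields and boundary conditions \cite{FV}. We abbreviate
\[
m_x=\bra\sigma_x\ket,\qquad m=m_0,\qquad
G_{xy}=\bra\sigma_x\sigma_y\ket-m_xm_y,\qquad G_x=G_{0x}=\partial_x m,
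\]
with $\partial_x=\partial/\partial h_x$. The law of $m$ is $W$. We call $W$
\emph{regular} if it has a density $f$ with $\int f\log f<\infty$. We call it
\emph{full-dimensional} if it vanishes on every Borel set of Hausdorff dimension
less than one.

On $\Z^d$ let $M(\delta)=\E\,m(h+\delta)$, where $\delta$ is added at all sites.
We say that the \emph{susceptibility is finite} if
\begin{equation}
\label{eq:chi}
\sup_{\delta>0}\ \delta^{-1}[M(\delta)-M(-\delta)]<\infty .
\end{equation}
Since $M$ is bounded and monotone, it is differentiable almost everywhere. Thus,
for any temperature and any field distribution, (\ref{eq:chi}) holds after
addition of Lebesgue-almost any uniform field. For two-valued fields with
weights $p$ and $1-p$ it also holds for almost every $p$, see
section~\ref{sec:square}.

\begin{theorem}
\label{thm:chi}
On $\Z^d$, let the susceptibility be finite. Then $W$ is regular if $d=2$ or
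$d\geq4$, and full-dimensional if $d=3$.
\end{theorem}

\begin{theorem}
\label{thm:all}
On $\Z^d$, with no assumption on the susceptibility, $W$ is regular if $d\geq8$
and full-dimensional if $d\geq5$.
\end{theorem}

These are our main results. On the way we obtain a criterion which also gives
densities in $d=3$. Let $B(x,r)=x+[-r,r]^d$. Let $\eta_x(r)$ be the difference
between the magnetizations at $x$ in $B(x,r)$ with plus and with minus boundary
conditions, and let $\Delta(r)=\E\,\eta_0(r)$, which is non-increasing in $r$.

\begin{theorem}
\label{thm:mix}
On $\Z^d$ with $d\geq2$, $W$ is regular if
$\liminf_{r\to\infty}r^{d-1}\Delta(r)<\infty$. This holds if $T$ exceeds the
critical temperature of the model without fields. It holds at all $T$ if
$|\theta_x|\geq3dJ_+$ almost surely.
\end{theorem}

The geometry of the graph enters our method through one notion only. Write
$|x|$ for the graph distance from $0$ to $x$. A \emph{ray ensemble of exponent}
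$\alpha>0$ is a random infinite path $\gamma_0=0,\gamma_1,\ldots$ with
$|\gamma_n|=n$, which visits only sites of degree below some constant, and for
which
\begin{equation}
\omega_y:={\rm Prob}[y\in\gamma]\leq C|y|^{-\alpha}.
\end{equation}
Note that $\sum_{|y|=n}\omega_y=1$. On $\Z^d$ we step from $y$ in the positive
$i$-th direction with probability $(y_i+1)/(|y|+d)$. This is P\'olya's urn, so
$\gamma_n$ is uniform on $\{y\geq0:|y|=n\}$ and $\alpha=d-1$.

\begin{theorem}
\label{thm:graph}
On any graph with a ray ensemble of exponent $\alpha>6$, $W$ is regular.
\end{theorem}

Below, $c$ and $C$ are positive constants which may depend on the model and on
the ray ensemble, but not on scales or on the realization of the fields.

\section{Construction and properties of a resampling identity}
\label{sec:theory}

\subsection{A detour: the Ising chain}

Let us first see that these results fail for $d=1$. For a chain with bonds $J$
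one has $m=\tanh\beta(\theta_0+y+y')$, where
$y=A(\theta_1+A(\theta_2+\cdots))$, $y'$ is the same expression for the left
half, and $A(x)=\beta^{-1}{\rm arctanh}[\tanh(\beta J)\tanh(\beta x)]$; see
e.g.\ \cite{NC}. Suppose that $\theta_x$ takes two values, both of modulus at
least $3J$. Since $|A|\leq J$, every argument of $A$ has modulus at least $2J$.
With $u=2\beta J$ we then have
\[
A'(x)=\frac{\sinh u}{\cosh u+\cosh 2\beta x}
\leq\rho:=\frac{\sinh u}{\cosh u+\cosh 2u}<\frac14 ,
\]
because $\cosh u+\cosh2u>2+2\sinh^2u$. So for every $n$ the support of $W$ is
covered by $2\cdot4^n$ intervals of length $C\rho^n$. Its dimension is less than
one, at every temperature and for whole intervals of uniform fields. The chain
has too few fields per scale.

\subsection{Response to a single field}

From now on we fix a graph with a ray ensemble. Let $h^{x,u}$ denote $h$ with
$h_x$ replaced by $u$. Changing finitely many fields multiplies the Gibbs
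measure by a local function. The identities and inequalities of this section
which concern such changes can therefore be proved in finite volume and passed
to the limit.

\begin{lemma}
\label{lem:basic}
(a) With $\tau=\tanh(u-h_y)$,
\begin{equation}
\label{eq:single}
m(h^{y,u})-m(h)=\frac{\tau G_y}{1+\tau m_y},\qquad
G_y(h^{y,u})=\frac{(1-\tau^2)G_y}{(1+\tau m_y)^2}.
\end{equation}
(b) For arbitrary real fields, $|\partial_zG_{xy}|\leq4G_{xy}$.\\
(c) There is $\kappa\in(0,1)$ such that, for all fields in $[-h_*,h_*]$,
$G_0\geq\kappa$ and $G_y\geq\kappa G_x$ whenever $y$ follows $x$ on a ray.\\
(d) $G_x\to0$ as $|x|\to\infty$.
\end{lemma}

\begin{proof}
For (a), reweight by $1+\tau\sigma_y$ and then differentiate with respect to
$u$.

For (b) we use duplicated spins \cite{Lebowitz}. Take independent copies
$\sigma,\sigma'$ and put $s=\sigma+\sigma'$. Given $s$, the variables
$(\sigma_x-\sigma'_x)/2$ on the set $\{s_x=0\}$ form an Ising ferromagnet without
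fields. By Griffiths' inequality
$q_{xy}(s)=\frac12\bra(\sigma_x-\sigma_x')(\sigma_y-\sigma_y')\,|\,s\ket$ lies in
$[0,2]$. It does not depend on $h$, so
\begin{equation}
\label{eq:dup}
G_{xy}=\bra q_{xy}\ket,\qquad
\partial_zG_{xy}=\bra q_{xy}\,(s_z-2m_z)\ket ,
\end{equation}
which gives (b).

For (c), conditioning on $\sigma_x$ and using FKG gives
$G_y\geq G_xG_{xy}/G_{xx}\geq G_xG_{xy}$. Again by FKG, $G_{xy}$ is at least the
mean covariance of $\sigma_x$ and $\sigma_y$ given all other spins. This is
bounded below for neighbours of bounded degree, and so is $G_0$.

For (d), let $\Lambda\ni0$ be finite and $x\notin\Lambda$. Then
$G_x=(1+m_x)[\bra\sigma_0|\sigma_x=1\ket-m]\leq2[\bra\sigma_0\ket^+_\Lambda-m]$,
which tends to zero as $\Lambda$ grows.
\end{proof}

We define the \emph{depth} of a site as
\[
\lambda_y(h)=-\log G_y(h^{y,0}).
\]
It does not depend on $h_y$. By (b) it differs from $-\log G_y(h)$ by at most
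$4h_*$, and it changes by at most $8h_*$ when one field is changed within
$[-h_*,h_*]$. Put $s_*=\log(1/\kappa)+8h_*$. Along any ray the depth starts
below $s_*$, increases by at most $s_*$ per step, and tends to infinity.

The sites which act at scale $2^{-k}$ are
\begin{equation}
S_k=S_k(h)=\{y:\ \omega_y>0,\ |\lambda_y-k\log2|\leq b\},
\end{equation}
where $b=b_0+s_*+1+8h_*$, and $b_0\geq0$ is fixed such that
$2h_*e^{4h_*+1-b_0}\leq\frac12$. Each $S_k$ is finite, and a site belongs to at
most $C$ of these sets. Moreover, for $k$ at least some constant $k_0$,
\begin{equation}
\label{eq:Sk}
|y|\geq ck,\qquad c\,2^{-k}\leq G_y(h^{x,u})\leq C\,2^{-k}
\qquad(y\in S_k(h),\ x\ \text{arbitrary},\ |u|\leq h_*).
\end{equation}
We measure the departure from additivity of these sites by
\begin{align}
I_{xy}&=|\partial_y\log G_x|+G_{xy}\ \leq 5,\\
e_k(h)&=\min\Big\{1,\ \max_{x\in S_k(h)}\ \sup_{|u|\leq h_*}
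\Big[\omega_x+\sum_{y\in S_k(h)}\omega_yI_{xy}(h^{x,u})\Big]\Big\}.
\label{eq:ek}
\end{align}
For all integers $k<k_0$ we set $e_k=1$.

\subsection{Resampling at a fixed scale}

Choose a smooth even function $\psi$, supported in $\frac12\leq|\xi|\leq2$, with
$\sum_{k\in\Z}\psi(2^{-k}\xi)=1$ for $\xi\neq0$. The structure of $W$ at scale
$2^{-k}$ is contained in
\[
W_k(t)=\frac1{2\pi}\int\!\dd\xi\ \psi(2^{-k}\xi)\,\E\,e^{i\xi(m-t)} .
\]
Let $P_\epsilon(t)=\epsilon/[\pi(t^2+\epsilon^2)]$ be the Poisson kernel.

\begin{lemma}
\label{lem:stein}
For all $k\in\Z$ and all $t$, $\ |W_k(t)|\leq C\,\E[e_k\,P_{2^{-k}}(t-m)]$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|$ be the $C^2$ norm on $\frac12\leq|\xi|\leq2$. We will construct
functions $R_h$ on this set such that
\begin{equation}
\label{eq:stein}
\E\,e^{i\xi2^km}=\E\big[e^{i\xi2^km}R_h(\xi)\big],\qquad\|R_h\|\leq Ce_k(h).
\end{equation}
Inserting this into $W_k$ and integrating by parts twice in $\xi$ proves the
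lemma. For $k<k_0$ we take $R_h=1$, so let $k\geq k_0$.

Fix a Lipschitz function $0\leq\chi\leq1$ which equals one on $[0,s_*]$ and
vanishes outside $[-1,s_*+1]$. Define
\[
w_x=\omega_x\,\chi(\lambda_x-k\log2-b_0),\qquad Z_h=\sum_xw_x,\qquad
j_x(u)=2^k[m(h^{x,u})-m(h)].
\]
The first site of a ray with depth at least $k\log2+b_0$ has $\chi=1$. Averaging
over rays gives $1\leq Z_h<\infty$. If $w_x>0$, integration of
$\partial_xm=G_x$ gives $c|u-h_x|\leq|j_x(u)|\leq\frac12$. Since
$\int\nu(\dd u)(u-h_x)^2\geq v$, the function
\[
\Gamma_h(\xi)=\sum_xw_x\int\!\nu(\dd u)\,\big[1-e^{i\xi j_x(u)}\big]
\]
obeys ${\rm Re}\,\Gamma_h\geq cZ_h$ and $\|\Gamma_h\|\leq CZ_h$. Hence
$F_h=Z_h/\Gamma_h$ has $\|F_h\|\leq C$.

Write $h'=h^{x,u}$ and $Z_*=\max\{Z_h,Z_{h'}\}$. If $u$ is drawn from $\nu$, the
pair $(h,h')$ is exchangeable. The factor $w_x/Z_*$ is symmetric in this pair,
because $w_x$ does not depend on $h_x$. Therefore
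\[
\E\sum_x\int\!\nu(\dd u)\,\frac{w_x}{Z_*}
\Big[F_he^{i\xi2^km(h)}-F_{h'}e^{i\xi2^km(h')}\Big]=0 ,
\]
where the sum converges absolutely. We subtract this from $\E\,e^{i\xi2^km}$ and
use $1=F_h\Gamma_h/Z_h$. The result is the identity in (\ref{eq:stein}), with
\[
R_h=\sum_x\frac{w_x}{Z_h}\int\!\nu(\dd u)
\Big[\Big(1-\frac{Z_h}{Z_*}\Big)(1-e^{i\xi j_x})F_h
+\frac{Z_h}{Z_*}\,e^{i\xi j_x}(F_{h'}-F_h)\Big].
\]
As $Z_h\geq1$, the square bracket has norm at most
\[
C\min\{1,\ |Z_h-Z_{h'}|+\|\Gamma_h-\Gamma_{h'}\|\}.
\]

It remains to estimate these two differences when $w_x>0$. By our choice of $b$,
the site $x$ and all sites $y$ contributing to them lie in $S_k(h)$. The term
$y=x$ contributes at most $C\omega_x$. For $y\neq x$ we move $h_x$ continuously
to its new value. Formulas (\ref{eq:single}), in which $|\tau|\leq\tanh2h_*$,
express $\lambda_y$ and $j_y$ through $G_y$ and $m_y$. We have
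$\partial_xm_y=G_{xy}$ and
\[
\partial_x\log G_y=\frac{\partial_x\partial_ym}{G_y}
=\frac{G_x}{G_y}\,\partial_y\log G_x .
\]
With (\ref{eq:Sk}) this gives $|j_y|\leq C$ and
$|\partial_x\lambda_y|+|\partial_xj_y|\leq CI_{xy}$ along the way. Summing over
$y$ with weights $\omega_y$ and integrating over $h_x$ yields
$\|R_h\|\leq Ce_k$.
\end{proof}

\subsection{Summation over scales}

Lemma~\ref{lem:stein} gives a density at once if $\sum_{k\geq0}\E\,e_k<\infty$.
Because $W$ is a positive measure, it is in fact enough to sum the squares.

\begin{proposition}
\label{prop:sum}
If $\sum_{k\geq0}\E\,e_k^2<\infty$, then $W$ is regular. If
$\sum_{k=0}^K\E\,e_k^2\leq CK^{2/3}$ for all $K\geq1$, then $W$ is
full-dimensional.
\end{proposition}

\begin{proof}
Let $U(t,\epsilon)=\E\,P_\epsilon(t-m)$, a positive harmonic function. The two
components of $\epsilon\nabla U$ arise from $W$ through the Fourier multipliers
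$\epsilon\xi e^{-\epsilon|\xi|}$ and $\epsilon|\xi|e^{-\epsilon|\xi|}$, up to
constant phases. Put $\rho_k=\min\{2^k\epsilon,(2^k\epsilon)^{-1}\}$. Cut off
smoothly to $2^{k-2}\leq|\xi|\leq2^{k+2}$, these multipliers have kernels
bounded by $C\rho_kP_{2^{-k}}$. We apply them to $W_k$, sum over $k$, and use
Lemma~\ref{lem:stein} with $P_\delta*P_\delta=P_{2\delta}\leq2P_\delta$:
\[
\epsilon|\nabla U|\leq C\sum_{k\in\Z}g_k,\qquad
g_k(t)=\E[e_k\,\rho_kP_{2^{-k}}(t-m)].
\]
Now $\rho_kP_{2^{-k}}\leq P_\epsilon$. The Cauchy--Schwarz inequality thus gives
$g_k^2\leq U\,\E[e_k^2\rho_kP_{2^{-k}}(t-m)]$, so that
$\int\dd t\,g_k^2/U\leq\rho_k\E\,e_k^2$. By Minkowski's inequality and
$\sum_k\rho_k^{1/2}\leq C$,
\begin{equation}
\label{eq:fisher}
\epsilon^2\int\!\dd t\,\frac{|\nabla U|^2}{U}
\leq C\Big[\sum_k(\rho_k\E\,e_k^2)^{1/2}\Big]^2
\leq C\sum_k\rho_k^{1/2}\,\E\,e_k^2 .
\end{equation}

Let $Q(\epsilon)=\int\dd t\,U\log U$. For fixed $\epsilon$, $U$ is of order
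$t^{-2}$ at infinity and its derivatives are bounded by multiples of $U$, so we
may differentiate under the integral. The Laplacian of $U\log U$ is
$|\nabla U|^2/U$, whence $Q''=\int\dd t\,|\nabla U|^2/U$. Taylor's formula
around $\epsilon=1$ gives
$Q(2^{-K})\leq C+\int_{2^{-K}}^1\dd\epsilon\,\epsilon\,Q''(\epsilon)$. The
negative part of $U\log U$ has a bounded integral for $\epsilon\leq1$, since
$U\leq C/t^2$ for $|t|\geq2$. Inserting (\ref{eq:fisher}), and using $e_k\leq1$
for $k\notin[0,K]$, we arrive at
\begin{equation}
\label{eq:entropy}
\int\!\dd t\ U\log^+U\ \Big|_{\epsilon=2^{-K}}
\leq C\Big[1+\sum_{k=0}^K\E\,e_k^2\Big].
\end{equation}

If the right-hand side is bounded, the functions $U(\cdot,2^{-K})$ are uniformly
integrable. Their weak limit $W$ then has a density $f$. They converge to $f$
almost everywhere, and Fatou's lemma gives $\int f\log^+f<\infty$.

Suppose instead that it is at most $CK^{2/3}$. Fix $\delta>0$, put
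$\epsilon=2^{-K}$, and let $E_K$ be the set of $t$ with
$W([t-\epsilon,t+\epsilon])\geq\epsilon^{1-\delta}$. Within distance $\epsilon$
of $E_K$ we have $U\geq\epsilon^{-\delta}/(5\pi)$. Half of the mass of
$P_\epsilon$ lies in $[-\epsilon,\epsilon]$, so (\ref{eq:entropy}) gives
$W(E_K)\leq C_\delta K^{-1/3}$. This is summable along $K=n^4$. By the
Borel--Cantelli lemma, and since $(n+1)^4/n^4\to1$, the lower local dimension of
$W$ is at least $1-\delta$ at $W$-almost every point. As $\delta$ is arbitrary,
the mass distribution principle shows that $W$ is full-dimensional.
\end{proof}

\subsection{Bounds on the departure from additivity}

We now come to the step which replaces decay of correlations. For a non-random
vector $a\geq0$ of finite support, define the response
\begin{equation}
\label{eq:phi}
\phi^a_y(h)=m_y(h+a)-m_y(h-a)=\int_{-1}^1\!\dd s\,\sum_za_zG_{yz}(h+sa).
\end{equation}

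\begin{lemma}
\label{lem:response}
For any fields, any site $x$ and any set of sites $S$,
\begin{equation}
\label{eq:response}
\sum_{y\in S}a_yI_{xy}\leq2\log(4/G_x)+4\sum_{y\in S}a_y\phi^a_y .
\end{equation}
Furthermore $\E\,\phi_y^a\leq C\|a\|_2$. On $\Z^d$ with finite susceptibility,
$\E\,\phi_y^a\leq C\|a\|_\infty$.
\end{lemma}

\begin{proof}
We work in finite volume. Let $\mathcal P$ be the average over a probability
measure whose density with respect to the Gibbs measure is at most $e^\ell$. For
any vector $g$, Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
\sum_yg_y\,\mathcal P\sigma_y\leq\ell+\log\big\bra e^{\sum_yg_y\sigma_y}\big\ket
=\ell+\int_0^1\!\dd s\sum_yg_y\,m_y(h+sg).
\end{equation}
Take $g_y=\pm a_y$ on $S$, with the sign of $\mathcal P\sigma_y-m_y$, and
$g_y=0$ elsewhere. By monotonicity $|m_y(h+sg)-m_y(h)|\leq\phi_y^a$, so
\[
\sum_{y\in S}a_y|\mathcal P\sigma_y-m_y|\leq\ell+\sum_{y\in S}a_y\phi_y^a .
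\]
We use this twice. First let $\mathcal P$ be the law of $\sigma$ in the
duplicated system, reweighted by $q_{0x}/G_x$. Then $e^\ell=2/G_x$ is
admissible, and $\partial_y\log G_x=2(\mathcal P\sigma_y-m_y)$ by
(\ref{eq:dup}). Next let $\mathcal P$ have density
$1+\frac12(\sigma_x-m_x)\leq2$. Then $G_{xy}=2(\mathcal P\sigma_y-m_y)$. Adding
the two results proves (\ref{eq:response}).

For the averages, fix $s$ and write $X(h)=m_y(h+sa)$. By
Lemma~\ref{lem:basic}(b),
\[
\E[(h_z-\E h_z)X]=\tfrac12\,\E\!\int\!\nu(\dd u)\,(u-h_z)[X(h^{z,u})-X(h)]
\geq\tfrac12\,v\,e^{-8h_*}\,\E\,G_{yz}(h+sa).
\]
The variables $(h_z-\E h_z)/\sqrt v$ are orthonormal and $|X|\leq1$. Bessel's
inequality therefore gives $\sum_z[\E\,G_{yz}(h+sa)]^2\leq C$, and
$\E\,\phi^a_y\leq C\|a\|_2$ follows from (\ref{eq:phi}). Finally, on $\Z^d$
monotonicity and translation invariance give
$\E\,\phi_y^a\leq M(\|a\|_\infty)-M(-\|a\|_\infty)$.
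\end{proof}

The set $S$ in (\ref{eq:response}) may depend on the fields in any way, while
$a$ does not. This allows us to sum over scales before averaging. For
$D=1,2,4,\ldots$ let $\Lambda_D=\{y:D\leq|y|<2D\}$, so that
$\sum_{y\in\Lambda_D}\omega_y=D$.

\begin{proposition}
\label{prop:mu}
Let $\frac12\leq\mu\leq\alpha$. Suppose that for all $D$ and all $L>0$ the vector
$a=L\,\omega\,\mathbf 1_{\Lambda_D}$ satisfies
\begin{equation}
\label{eq:mu}
\sum_{y\in\Lambda_D}\omega_y\,\E\,\phi_y^a\leq CL\,D^{-\mu}.
\end{equation}
Then $W$ is full-dimensional. If $\mu>\frac32$, it is regular.
\end{proposition}

\begin{proof}
Let $K\geq k_0$ and $K\leq k<2K$. By (\ref{eq:Sk}) only shells with $D\geq cK$
meet $S_k$, and all sums over $D$ below are restricted to these. In $\Lambda_D$
we choose $L=L_D=K^{1+\mu/3}(D/K)^{1/4}$, and write $\phi_y^D$ for the response.

We apply (\ref{eq:response}) to the fields $h^{x,u}$ and the sets
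$S_k(h)\cap\Lambda_D$, with $x\in S_k(h)$. Here $\log(4/G_x)\leq CK$. Also
$\phi_y^D(h^{x,u})\leq e^{8h_*}\phi_y^D(h)$, by (\ref{eq:phi}) and
Lemma~\ref{lem:basic}(b). Hence
\[
e_k\leq CK^{-\alpha}+\sum_D\frac{CK}{L_D}+CY_k\leq CK^{-\mu/3}+CY_k,\qquad
Y_k=\sum_D\sum_{y\in S_k\cap\Lambda_D}\omega_y\phi_y^D(h).
\]
As $e_k\leq1$, this implies $e_k^2\leq CK^{-2\mu/3}+CY_k$. Each site lies in at
most $C$ of the sets $S_k$, so (\ref{eq:mu}) gives
\[
\sum_{K\leq k<2K}\E\,Y_k\leq C\sum_DL_DD^{-\mu}\leq CK^{1-2\mu/3}.
\]
Altogether $\sum_{K\leq k<2K}\E\,e_k^2\leq CK^{1-2\mu/3}$. We sum over dyadic $K$
and apply Proposition~\ref{prop:sum}.
\end{proof}

\section{Applications of the theory: hypercubic lattices}

\subsection{Three or more dimensions}

The vector $a$ of Proposition~\ref{prop:mu} has
$\|a\|_2\leq CLD^{(1-\alpha)/2}$. By Lemma~\ref{lem:response}, condition
(\ref{eq:mu}) therefore always holds with
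\[
\mu=\tfrac12(\alpha-3).
\]
For $\alpha>6$ we have $\mu>\frac32$, which proves Theorem~\ref{thm:graph}. On
$\Z^d$ we have $\mu=(d-4)/2$, which is at least $\frac12$ for $d\geq5$ and
exceeds $\frac32$ for $d\geq8$. This proves Theorem~\ref{thm:all}.

If the susceptibility is finite we use $\|a\|_\infty\leq CLD^{1-d}$ instead, and
obtain (\ref{eq:mu}) with
\[
\mu=d-2 .
\]
This proves Theorem~\ref{thm:chi} for $d\geq3$. For the remaining case $d=2$ we
need Theorem~\ref{thm:mix}.

\subsection{Decaying boundary influence}

We show in the Appendix that
\begin{equation}
\label{eq:stretched}
\liminf_{r\to\infty}r^{d-1}\Delta(r)<\infty\quad\Longrightarrow\quad
\Delta(r)\leq Ce^{-cr^{1/3}} .
\end{equation}
Let us deduce from this decay that $W$ is regular. Denote by $f_x$ the
conditional mean of $\sigma_x-m_x$ given the spins outside $B(x,r)$. It is an
increasing function with $|f_x|\leq\eta_x$, where $\eta_x=\eta_x(r)$. Hence
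\begin{equation}
\label{eq:outside}
G_{xy}=\bra f_x\sigma_y\ket\leq\eta_x\qquad(y\notin B(x,r)).
\end{equation}
Suppose that $B(x,r)$ and $B(y,r)$ are disjoint, not adjacent, and do not contain
$0$. Then $\partial_x\partial_ym$ is the covariance of $\sigma_0$ and $f_xf_y$,
and $G_x$ is that of $\sigma_0$ and $f_x$. Both functions
$\eta_yf_x+\eta_xf_y\pm f_xf_y$ are increasing. As in \cite{Newman}, the FKG
inequality now gives $|\partial_x\partial_ym|\leq\eta_yG_x+\eta_xG_y$. Changing
$h_x$ multiplies $\eta_x$ by at most $e^{4h_*}$ and leaves $\eta_y$ unchanged.
For such $x,y\in S_k(h)$ we therefore have
\begin{equation}
\label{eq:far}
I_{xy}(h^{x,u})\leq C(\eta_x+\eta_y).
\end{equation}

Take $k$ large and $r=\lfloor k^{1/8}\rfloor$. By (\ref{eq:stretched}) and
Markov's inequality, the following two statements hold with probability at least
$1-Ck^{-2}$:
\[
\eta_0(k^4)\leq4^{-k},\qquad\quad
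\eta_y(r)\leq k^{-5}\ \ \text{for all } y\in B(0,k^4).
\]
The first one, with (\ref{eq:outside}) and (\ref{eq:Sk}), implies
$S_k\subset B(0,k^4)$. The total weight $\omega$ of $S_k$ is then at most
$Ck^4$, so the sites $y$ covered by (\ref{eq:far}) contribute at most $C/k$ to
(\ref{eq:ek}). For given $x$ there are at most $Cr^d$ other sites, each of weight
at most $Ck^{1-d}$. Their contribution is at most
$Ck^{1-7d/8}\leq Ck^{-3/4}$. Thus $\E\,e_k^2\leq Ck^{-3/2}$, and
Proposition~\ref{prop:sum} applies.

We still have to check the two examples in Theorem~\ref{thm:mix}. Ding, Song and
Sun \cite[Theorem~1.1]{DSS} proved that $\eta_0(r)$, for arbitrary fields, is at
most its value in zero field. The latter decays exponentially above the critical
temperature \cite{ABF,DT}. If $|\theta_x|\geq3dJ_+$, flipping one neighbour
changes the conditional probability of $\sigma_x=1$ by at most
$\beta J_+/\cosh^2u$, where $u=\beta dJ_+$. The sum over neighbours is
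$2u/\cosh^2u<1$. This is Dobrushin's condition \cite{FV}, which again gives
exponential decay. Theorem~\ref{thm:mix} is proved.

Note that for two-valued fields the condition $|\theta_x|\geq3dJ_+$ gives a
fractal $W$ when $d=1$, and a density when $d\geq2$.

\subsection{The square lattice}
\label{sec:square}

We complete the proof of Theorem~\ref{thm:chi} by showing that finite
susceptibility implies $\liminf r\Delta(r)<\infty$. For $d=2$ this is the
hypothesis of Theorem~\ref{thm:mix}.

Couple the plus and minus measures in $B(0,2r+1)$ monotonically, and let
$\tau\geq\tau'$ be their configurations on the layer $\|z\|_\infty=r+1$. The
number $q$ of sites where these differ has mean at most $Cr^{d-1}\Delta(r)$,
after averaging over coupling and disorder. The Gibbs measures in $B(0,r)$ with
boundary conditions $\tau$ and $\tau'$ have densities at most $e^{Cq}$ with
respect to each other. We apply (\ref{eq:jensen}) with $g=\delta$, and with
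$g=-\delta$ and the two measures exchanged. With sums over $y\in B(0,r)$, this
gives
\[
\sum_y\big[m_y^\tau(h)-m_y^{\tau'}(h)\big]\leq\frac{Cq}{\delta}
+\sum_y\big[m_y^{\tau'}(h+\delta)-m_y^\tau(h-\delta)\big].
\]
The law of $\tau'$ is stochastically below the infinite volume plus state with
fields $h+\delta$, and that of $\tau$ is above the plus state with fields
$h-\delta$. So each term of the sum on the right has mean at most
$M(\delta)-M(-\delta)$. Each term on the left has mean at least $\Delta(3r+1)$,
because $B(0,2r+1)\subset B(y,3r+1)$. We conclude that
\[
\Delta(3r+1)\leq\frac{C\Delta(r)}{r\delta}+C\delta .
\]
Optimizing over $\delta$ gives $(3r+1)\Delta(3r+1)\leq C\sqrt{r\Delta(r)}$. Hence
$r\Delta(r)$ stays bounded under iteration of $r\mapsto3r+1$, as required.

Finally, we justify the remark on two-valued fields in section~\ref{sec:def}.
Let $p$ be the weight of the larger value. In finite volume, Russo's formula and
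Lemma~\ref{lem:basic}(b) give
$\partial_pM\geq c\sum_z\E\,G_z=c\,\partial_\delta M$, uniformly in $p$ and
$\delta$. Integrating this and taking the infinite volume limit, we find
\[
M_p(c\epsilon)-M_p(-c\epsilon)\leq M_{p+\epsilon}(0)-M_{p-\epsilon}(0).
\]
So (\ref{eq:chi}) holds wherever the monotone function $p\mapsto M_p(0)$ is
differentiable.

\section{Applications of the theory: Bethe lattices and `small world' systems}

On a Bethe lattice of degree at least three, a uniformly random ray has
exponentially small $\omega_y$. By Theorem~\ref{thm:graph}, $W$ is regular at all
temperatures and all field strengths.

The `small world' lattice of \cite{NC} is a ring with sparse random shortcuts.
Its local limit is a tree. One starts from a copy of $\Z$ and attaches to each
site a Poisson number of shortcuts, with mean $\bar c>0$. Each shortcut leads to
a new copy of $\Z$, on which the procedure is repeated. We place random fields
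on this tree, independently of its shape.

Choose $n$ with $n\bar c>1$, and a degree bound $z$. If a site $x$ and the $n$
sites to its right all have degree at most $z$, let the offspring of $x$ be the
far ends of the shortcuts attached to these $n$ sites. Otherwise $x$ has no
offspring. For large $z$ this defines a supercritical Galton--Watson process.
Disjoint stretches of the first chain start independent processes, so almost
surely one of them survives. By a theorem of Lyons \cite{Lyons}, a surviving
Galton--Watson tree has branching number equal to its mean offspring number. It
therefore carries a unit flow from the root which decays exponentially with the
generation. Following this flow, after a finite initial path from the origin,
defines a ray ensemble with exponentially small $\omega_y$.

Theorem~\ref{thm:graph} thus applies to almost every realization of the tree.
In the plus state of this infinite lattice, an arbitrarily small density of
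shortcuts turns the fractal distribution of the random field chain into a
regular one, at every temperature.

\section{Discussion}

We have shown that the local magnetization of a random field ferromagnet can
have a density even though the disorder is discrete and nothing is known about
the decay of correlations. The proof reduces the question to the mutual
interaction of the sites which act at a given scale. This interaction is then
bounded by the response to a small non-random field. For $d\geq8$ the
independence of the fields alone makes this response small enough. For $d=2$ and
$d\geq4$ it suffices that the susceptibility is finite.

We expect $W$ to have a density for all $d\geq2$ and all parameters, but we have
not proved this. In three dimensions with finite susceptibility our estimates
give dimension one, and a density only under the hypothesis of
Theorem~\ref{thm:mix}. For $d\leq7$ we have not obtained a density at points of
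infinite susceptibility. These include the points where the magnetization jumps,
such as the ordered phase with symmetric fields. We see no physical reason for
the thresholds in Theorem~\ref{thm:all}. Other natural questions concern the
smoothness of the density, and models with bonds of both signs, for which the
monotonicity used throughout this paper is not available.

\appendix
\section{A finite size criterion}

Here we prove (\ref{eq:stretched}). Criteria of this kind are standard, see
e.g.\ \cite{AP}, but we need one in which $\zeta(r)=r^{d-1}\Delta(r)$ is only
assumed bounded along a sequence, rather than small.

Let $r\geq2$, and consider the annulus $r<\|z\|_\infty<5r$ with all outside spins
plus, or all minus. For $0\leq n<r$ let $\Sigma_n$ be the set of $z$ with
$\|z\|_\infty=3r\pm n$. Let $\delta_n$ be the total variation distance between
the two laws of the spins on $\Sigma_n$, and put
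$N_n=\sum_{z\in\Sigma_n}\eta_z(r)$. The boxes $B(z,r)$ lie in the annulus. So
under a monotone coupling the mean number of disagreements on $\Sigma_n$ is at
most $N_n$. In particular $\delta_0\leq N_0$. Also $\E N_n\leq C\zeta(r)$.

The conditional mean of $\sigma_0$ given the spins on $\Sigma_0$ is an increasing
function, with oscillation at most $\eta_0(r)$. By monotonicity,
$\eta_0(5r)\leq\eta_0(r)\,\delta_0$. These two factors depend on disjoint sets of
fields, so
\begin{equation}
\label{eq:rec}
\zeta(5r)\leq5^{d-1}\zeta(r)\,\E\,\delta_0\leq C_1\zeta(r)^2 .
\end{equation}

Next, for $n\geq1$, remove the common part of the two laws on $\Sigma_n$. The
remainders have mass $\delta_n$ and are still stochastically ordered. After
normalization they can be coupled with on average at most $N_n/\delta_n$
disagreements. Two configurations on $\Sigma_n$ which differ at $q$ sites induce
laws on $\Sigma_{n-1}$ at distance at most $1-e^{-Cq}$. By Jensen's inequality,
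\[
\delta_{n-1}\leq\delta_n\big(1-e^{-CN_n/\delta_n}\big).
\]
If $\delta_0\geq\epsilon$, then all $\delta_n\geq\epsilon$, and summation gives
\[
1\geq\sum_{n=1}^{r-1}(\delta_n-\delta_{n-1})
\geq\epsilon(r-1)e^{-C\bar N/\epsilon},
\]
where $\bar N$ is the average of $N_1,\ldots,N_{r-1}$. For $r$ large, Markov's
inequality now yields
\[
{\rm Prob}[\delta_0\geq\epsilon]\leq
\frac{C\zeta(r)}{\epsilon\log[\epsilon(r-1)]} .
\]
Hence $\E\,\delta_0\to0$ along any sequence $r\to\infty$ on which $\zeta(r)$ is
bounded. By the first inequality in (\ref{eq:rec}), there is then an $r_0$ with
$C_1\zeta(r_0)\leq e^{-1}$. The second one gives
$C_1\zeta(5^nr_0)\leq e^{-2^n}$. Since $\Delta$ is non-increasing and
$\log2/\log5>\frac13$, this proves (\ref{eq:stretched}).

\end{document}
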